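# The Cost of Ideal Refinement in the $\mathcal{EL}$ Description Logic

Claude

*Autonomous unpublished manuscript*

Keywords: Refinement Operators, Description Logics, EL, Dualization, Output-Sensitive Complexity

## Abstract

An ideal refinement operator must return every cover (lower neighbour) of its input. Lehmann and Haase showed that in $\mathcal{EL}$ the covers alone form an ideal operator. We ask how much an ideal operator has to spend beyond listing them. For acyclic knowledge bases, which include theirs as well as acyclic terminologies, we compute all covers, with shared subconcepts, in time $N^{O(\log N/\log\log N)}$, where $N$ is the input size plus the number of covers. The task is polynomially equivalent to dualization over distributive lattices, and under the Exponential Time Hypothesis no ideal operator is computable in time polynomial in $N$. Chains of covers are known to be non-elementarily long. We show that adding merges of sibling edges shortens them to at most quadratic in the size of the unfolded target. If the acyclic knowledge base has no existential restrictions, then the number of merges, the chain length and the concepts on the chain are all polynomial in the sizes of the knowledge base and the given concept trees.

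## 1. Introduction

Many concept learners for OWL ontologies search the subsumption order with a downward refinement operator. The best-behaved operators are *ideal*, that is, finite, proper and complete. (Lehmann & Haase, 2009) showed that $\mathcal{EL}$ has such an operator. Their paper contains two operators. The one whose time per refinement they measure, $\rho$, is not complete. The ideal one, $\rho^*$, returns the *covers* of a concept, its most general strict specialisations, and its cost is not analysed. Every ideal operator contains $\rho^*$.

Later work found two obstacles: a concept can have exponentially many covers, and chains of covers can have non-elementary length (Kriegel, 2018; 2021). Neither tells us what ideality costs on a given input, where the covers may well be few. We therefore ask:

> Given that the covers must be listed, how much more time does an ideal operator need, and how many more refinements does it need in order to reach its targets quickly?

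Time per returned refinement is not a sound measure, since an operator can pad its output. For a concept $C$ and a knowledge base $\mathcal K$, we measure time in

$$N:=\mathit{size}(\mathcal K)+\mathit{size}(C)+|\rho^*(C)|.$$

Our contributions are the following:

- For acyclic knowledge bases (Definition 2.1), $\rho^*$ is computable in polynomial time in $N$ with an oracle for dualization over distributive lattices, and hence in quasi-polynomial time. The earlier bounds known to us are at least exponential in the input size.
- Any ideal operator solves that dualization problem. Under the Exponential Time Hypothesis (ETH), none is computable in time polynomial in $N$, even with one concept name, one role name and no axioms.
- For acyclic knowledge bases, covers together with merges of sibling edges form an ideal operator with chains at most quadratic in the unfolded target. The number of merges is at most quadratic in the minimal tree of the input, times the number of roles.

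Both positive results rest on one fact: every cover of a subtree arises by merging that subtree with the new branch of a cover of the whole tree.

Section 2 fixes notation. Section 3 determines the cost of computing ideal operators, and Section 4 gives the operator with short chains. Section 5 discusses related work and Section 6 concludes. Routine proofs are in the appendix.

## 2. Preliminaries

### 2.1. $\mathcal{EL}$ and Acyclic Knowledge Bases

Concepts are built from finite sets $N_C$ and $N_R$ of concept and role names using $\top$, $\sqcap$ and $\exists r.C$, with the usual semantics. They are stored with shared subconcepts, and $\mathit{size}$ refers to this representation. A *knowledge base* $\mathcal K$ is a finite set of axioms

$$A\sqsubseteq C,\qquad r\sqsubseteq s,\qquad \mathit{domain}(r)=C,\qquad \mathit{range}(r)=C,\qquad Z\sqsubseteq\bot,$$

where $A\in N_C$ and $C,Z$ are concepts. We call $Z$ a *constraint*. The signature counts towards $\mathit{size}(\mathcal K)$.

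**Definition 2.1** $\mathcal K$ is *acyclic* if $N_C\cup N_R$ has a linear order in which, for each axiom of the first four kinds, all symbols on the right are smaller than the symbol on the left. It is *flat* if, in addition, it contains no existential restriction. □

The knowledge bases of (Lehmann & Haase, 2009) are flat once equivalent names are identified. Acyclic terminologies with role inclusions are acyclic: a definition $A\equiv C$ is treated as an abbreviation, which costs nothing because subconcepts are shared. **From now on, $\mathcal K$ is acyclic.**

The relations $\sqsubseteq$, $\sqsubset$ and $\equiv$ refer to $\mathcal K$ *without its constraints*, while "satisfiable" refers to all of $\mathcal K$. Lemma 2.2 shows that the constraints do not affect subsumption between satisfiable concepts. On roles, $\sqsubseteq$ is the partial order generated by the role inclusions. Let $C_A$ be the conjunction of all $C$ with $A\sqsubseteq C$ in $\mathcal K$. Let $\mathit{dom}_r$ and $\mathit{ran}_r$ be the conjunctions of the domains and of the ranges of all $s$ with $r\sqsubseteq s$.

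An *atom* is a concept name $A$ or a concept $\exists r.X$. Its *head* is $A$ or $r$, respectively. The *conjuncts* of a concept are its top-level atoms. Let $\mathit{at}(C)$ be the least set that contains

- the conjuncts of $C$,
- with each name $A$, the conjuncts of $C_A$, and
- with each $\exists r.X$, the conjuncts of $\mathit{dom}_r$.

For $\exists s.X\in\mathit{at}(C)$, the pair $(s,X\sqcap\mathit{ran}_s)$ is a *successor* of $C$, and its second component is its *filler*. The *height* $h(C)$ is the greatest number of successor steps that can be taken from $C$.

**Lemma 2.2**

(a) *$C\sqsubseteq A$ iff $A\in\mathit{at}(C)$. Moreover, $C\sqsubseteq\exists r.Y$ iff $C$ has a successor $(s,E)$ with $s\sqsubseteq r$ and $E\sqsubseteq Y$.*

(b) *$C$ is satisfiable iff no constraint subsumes $C$ and the fillers of all its successors are satisfiable. In that case, $C\sqsubseteq D$ iff $C$ is subsumed by $D$ w.r.t. all of $\mathcal K$.*

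(c) *Both $h(C)$ and the number of concepts reachable from $C$ by successor steps are $O(\mathit{size}(C)+\mathit{size}(\mathcal K))$. Subsumption and satisfiability are decidable in polynomial time.*

**Lemma 2.3** *Let $b$ be an atom.*

(a) *(Primeness.) A conjunction is subsumed by $b$ iff one of its members is.*

(b) *If $A\sqsubseteq b$, then $b=A$ or $C_A\sqsubseteq b$. If $\exists r.X\sqsubseteq b$, then $\mathit{dom}_r\sqsubseteq b$, or $b=\exists s.Y$ with $r\sqsubseteq s$ and $X\sqcap\mathit{ran}_r\sqsubseteq Y$.*

(c) *$\mathit{dom}_r\not\sqsubseteq\exists r.X$. If $\exists r.X\equiv\exists s.Y$, then $r=s$ and $X\sqcap\mathit{ran}_r\equiv Y\sqcap\mathit{ran}_r$.*

(d) *Every concept has finitely many subsumers up to equivalence.*

We count concepts up to equivalence. Order pairs by $(s,E)\le(r,Y)$ iff $s\sqsubseteq r$ and $E\sqsubseteq Y$. The *edges* of $C$ are its minimal successors, one from each equivalence class. By Lemma 2.2(a), they are the minimal pairs $(r,Y)$ with $C\sqsubseteq\exists r.Y$. So they depend only on the class of $C$, and:

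**(E)** If $C\sqsubseteq\mathit{dom}_r$ and $E\sqsubseteq\mathit{ran}_r$, the edges of $C\sqcap\exists r.E$ are the minimal pairs among $(r,E)$ and the edges of $C$.

### 2.2. Refinement Operators and Covers

An operator $\psi$ maps each satisfiable concept $C$ to a set of satisfiable concepts subsumed by $C$. A *chain* is a sequence in which each concept lies in the image of the previous one. The operator is *ideal* if each $\psi(C)$ is finite, each member of $\psi(C)$ is strictly subsumed by $C$, and each satisfiable $D\sqsubset C$ is reached from $C$ by a chain.

A *cover* of $C$ is a satisfiable $D\sqsubset C$ with no concept strictly in between. We write $\rho^*(C)$ for the set of covers. A chain can reach a cover only in a single step, so $\rho^*(C)\subseteq\psi(C)$ for every ideal $\psi$.

A *border atom* of $C$ is a most general atom that does not subsume $C$. We always write an existential border atom $\exists r.X$ with $X\sqsubseteq\mathit{ran}_r$.

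**Lemma 2.4**

(a) *Every atom not subsuming $C$ is subsumed by a border atom of $C$. If $\exists r.X$ is a border atom of $C$, then $C\sqsubseteq\mathit{dom}_r$.*

(b) *If $C\not\sqsubseteq Z$, then at most one border atom $b$ satisfies $C\sqcap b\sqsubseteq Z$.*

(c) *The most general concepts strictly subsumed by $C$ are the $C\sqcap b$ with $b$ a border atom, and distinct $b$ give distinct concepts. The covers are the satisfiable ones among them.*

### 2.3. Dualization

In a finite poset $P$, an *ideal* is a downward closed set and a *filter* is an upward closed set. Dualization over distributive lattices is the following problem.

> DUAL$(P,\mathcal I,\mathcal F)$. Given a family $\mathcal I$ of ideals and a family $\mathcal F$ of filters such that $I\cap\Phi\ne\emptyset$ for all $I\in\mathcal I$ and $\Phi\in\mathcal F$, find an ideal that meets every member of $\mathcal F$ and contains no member of $\mathcal I$, or report that there is none.

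We call such an ideal a *witness*. Finding one reduces to deciding whether one exists, by fixing one element at a time (Elbassioni, 2022, Proposition 1). If $P$ is an antichain, the problem is *hypergraph duality*. We use two known results.

**Theorem 2.5**

(a) (Elbassioni, 2022) *DUAL is solvable in time $n^{O(\log n/\log\log n)}$ on inputs of size $n$.*

(b) (Kobayashi et al., 2026) *3SAT with $m$ variables reduces to hypergraph non-duality in time $2^{O(m^{2/3}(\log m)^{1/3})}$. Hence, under ETH, hypergraph duality is not solvable in time $n^{o(\sqrt{\log n/\log\log n})}$.*

## 3. Computing Ideal Operators

We compute border atoms bottom-up. This could fail if a subtree had far more covers than the whole concept, so we first rule that out. We then give the algorithm and the lower bounds.

### 3.1. Lifting Covers

Let $S_r(C)$ be the set of fillers $F$ of the edges $(s,F)$ of $C$ with $s\sqsubseteq r$. Call $X$ an *$r$-escape* of $C$ if $X\sqsubseteq\mathit{ran}_r$ and $C\not\sqsubseteq\exists r.X$. The second condition says that $X$ subsumes no member of $S_r(C)$. Let $T_r(C)$ be the set of most general $r$-escapes.

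**Lemma 3.1**

(a) *Each $X\in T_r(C)$ is equivalent to the conjunction of $\mathit{ran}_r$ and one border atom $b_F$ of each $F\in S_r(C)$.*

(b) *If $\exists r.X$ is a border atom of $C$, then $X\in T_r(C)$.*

(c) *If $C\sqsubseteq\mathit{dom}_r$ and $X\in T_r(C)$, then $C$ has a border atom $\exists s.G$ with $X\equiv G\sqcap\mathit{ran}_r$.*

**Proof** (a) For each $F$, choose a conjunct of $X$ that does not subsume $F$, and a border atom $b_F$ of $F$ that subsumes this conjunct. The resulting conjunction is an $r$-escape that subsumes $X$, so it is equivalent to $X$.

(b) If an $r$-escape $X'$ subsumes $X$, then $\exists r.X'$ subsumes $\exists r.X$ but not $C$. The two atoms are therefore equivalent, and $X'\equiv X$ by Lemma 2.3(c).

(c) Take a border atom subsuming $\exists r.X$. It does not subsume $\mathit{dom}_r$, so by Lemma 2.3(b) it is some $\exists s.G$ with $r\sqsubseteq s$ and $X\sqsubseteq G$. Then $G\sqcap\mathit{ran}_r$ is an $r$-escape that subsumes $X$. ■

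By (a), (b) and induction on the height, a concept has finitely many border atoms. With Lemma 2.3(d), it follows that $\rho^*$ is ideal. Trying all the choices in (a) is too slow, however.

**Example 3.2** Let $\mathcal K=\emptyset$, $N_C=\{A_1,\dots,A_k\}$ and $N_R=\{r\}$. For $i<j$, let $E_{ij}$ be the conjunction of all names except $A_i$ and $A_j$. Let $C$ be the conjunction of all $\exists r.E_{ij}$. There are $3^{k(k-1)/2}$ choices but only $2k+1$ covers. The border atoms are the $k$ names, $\exists r.\exists r.\top$, and the $k$ atoms $\exists r.X$ in which $X$ omits exactly one name. □

**Lemma 3.3** (Lifting) *Let $(r,E)$ be an edge of $C$ and let $c$ be a border atom of $E$. Then $C$ has a border atom $\exists s.G$ with $r\sqsubseteq s$ and $E\sqcap G\equiv E\sqcap c$.*

**Proof** Since $(r,E)$ is minimal, $C\not\sqsubseteq\exists r.(E\sqcap c)$. Let $b$ be a border atom of $C$ that subsumes $\exists r.(E\sqcap c)$. As $C\sqsubseteq\mathit{dom}_r$, Lemma 2.3(b) gives $b=\exists s.G$ with $r\sqsubseteq s$ and $E\sqcap c\sqsubseteq G$. We have $E\not\sqsubseteq G$, since otherwise $C\sqsubseteq b$. Hence $E\sqcap c\sqsubseteq E\sqcap G\sqsubset E$, and Lemma 2.4(c) gives $E\sqcap G\equiv E\sqcap c$. ■

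Call a border atom *viable* if it is a name or has the form $\exists s.G$ with $G$ satisfiable. Let $\beta(C)$ be the number of viable border atoms of $C$. Let $\kappa$ be $|N_C|$ plus the number of constraints.

**Lemma 3.4** *Let $C$ be satisfiable, and let $E$ be reached from $C$ along $k\ge0$ edges. Then $\beta(E)\le|\rho^*(C)|+(k+1)\kappa$.*

**Proof** It suffices to prove two inequalities for satisfiable $C$ and to alternate them along the path.

First, $\beta(C)\le|\rho^*(C)|+\kappa$. Let $b=\exists s.G$ be viable, and suppose that $C\sqcap b$ is unsatisfiable. By Lemma 2.4(a) and (E), all edges of $C\sqcap b$ have satisfiable fillers, and hence so do all its successors. By Lemma 2.2(b), some constraint subsumes $C\sqcap b$. By Lemma 2.4(b), each constraint accounts for at most one $b$. Every other viable border atom is a name or yields a cover.

Second, $|\rho^*(E)|\le\beta(C)$ for each edge $(r,E)$ of $C$. Map a cover $E\sqcap c$ to the atom $\exists s.G$ of Lemma 3.3. This atom is viable, since $G$ subsumes $E\sqcap c$. The map is injective, since the cover is recovered as $E\sqcap G$. ■

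### 3.2. The Algorithm

Let $B(E)$ be the set of satisfiable border atoms of $E$. Fix a satisfiable $E$ and a role $r$ such that $E\sqsubseteq\mathit{dom}_r$ and $\mathit{ran}_r$ is satisfiable. Assume that $B(F)$ is known for all $F\in S_r(E)$. We construct an instance of DUAL.

Call a constraint *relevant* if each of its conjuncts is satisfiable. Collect the atoms in the sets $B(F)$ and the conjuncts of the relevant constraints, and discard those that subsume $\mathit{ran}_r$. The remaining atoms, up to equivalence, form $P$. We order them by $p\le q$ iff $q\sqsubseteq p$, so that general atoms are low. Put

$$\Phi_F:=\{p\in P\mid F\not\sqsubseteq p\},\qquad I_Z:=\{p\in P\mid Z\sqsubseteq p\}.$$

Let $\mathcal F$ consist of the filters $\Phi_F$ for $F\in S_r(E)$. Initially, $\mathcal I$ consists of the ideals $I_Z$ for relevant $Z$. For an ideal $J$, let $X_J$ be the conjunction of $\mathit{ran}_r$ and the members of $J$.

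**Algorithm 1** Computation of $\rho^*(C)$

1. **for** each $E$ reachable from $C$ along edges, including $C$, by increasing height **do**
2. &emsp;$\mathcal A:=\{A\in N_C\mid E\not\sqsubseteq A\}$
3. &emsp;**for** each $r$ with $E\sqsubseteq\mathit{dom}_r$ and $\mathit{ran}_r$ satisfiable **do**
4. &emsp;&emsp;construct $(P,\mathcal I,\mathcal F)$ as above
5. &emsp;&emsp;**while** DUAL$(P,\mathcal I,\mathcal F)$ returns a witness $J$ **do**
6. &emsp;&emsp;&emsp;shrink $J$ to a minimal ideal meeting all members of $\mathcal F$
7. &emsp;&emsp;&emsp;add $J$ to $\mathcal I$ and add $\exists r.X_J$ to $\mathcal A$
8. &emsp;$B(E):=$ the most general satisfiable members of $\mathcal A$
9. **return** the satisfiable concepts $C\sqcap b$ with $b\in B(C)$

Line 6 is carried out by deleting maximal elements one at a time.

**Lemma 3.5** *Every call in Line 5 is a valid instance of DUAL. The concepts $X_J$ found by the while loop are exactly the satisfiable members of $T_r(E)$, each found once.*

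**Proof** By primeness, for $p\in P$ we have $X_J\sqsubseteq p$ iff $p\in J$. Thus $X_J\sqsubseteq X_{J'}$ iff $J'\subseteq J$. Each $F\in S_r(E)$ is subsumed by $\mathit{ran}_r$, so $X_J$ is an $r$-escape iff $J$ meets every $\Phi_F$.

Next, $X_J$ is unsatisfiable iff $I_Z\subseteq J$ for some relevant $Z$. If $I_Z\subseteq J$, then each conjunct of $Z$ subsumes $\mathit{ran}_r$ or lies in $J$, so $X_J\sqsubseteq Z$. Conversely, $X_J$ is a conjunction of satisfiable concepts, so its successors have satisfiable fillers. If it is unsatisfiable, then $X_J\sqsubseteq Z$ for some constraint $Z$. By primeness, each conjunct of $Z$ subsumes $\mathit{ran}_r$ or a member of $J$. Hence $Z$ is relevant, and $I_Z\subseteq J$.

For validity, let $F\in S_r(E)$ and let $Z$ be relevant. Since $F$ is satisfiable, some conjunct $z$ of $Z$ does not subsume $F$. Then $z$ does not subsume $\mathit{ran}_r$ either, so $z\in I_Z\cap\Phi_F$. The ideals added in Line 7 meet every $\Phi_F$ by construction.

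Let $\mathcal J$ be the set of minimal ideals meeting every $\Phi_F$ for which $X_J$ is satisfiable. Each round finds a new member of $\mathcal J$, because the shrunk witness contains no member of $\mathcal I$. Any member of $\mathcal J$ not yet found is a witness. So the loop lists $\mathcal J$.

Finally, let $X\in T_r(E)$ be satisfiable. The atoms $b_F$ of Lemma 3.1(a) subsume $X$ and are therefore satisfiable. Hence $X\equiv X_J$ for some ideal $J$, and $J\in\mathcal J$ since $X$ is most general. Conversely, let $J\in\mathcal J$. Some member of $T_r(E)$ subsumes $X_J$. It is satisfiable, so it is $X_{J'}$ for some $J'\in\mathcal J$ with $J'\subseteq J$. Thus $J'=J$. ■

**Theorem 3.6** *For acyclic $\mathcal K$ and satisfiable $C$, Algorithm 1 computes $\rho^*(C)$, with shared subconcepts, in time polynomial in $N$ with an oracle for DUAL. Hence $\rho^*(C)$ is computable in time $N^{O(\log N/\log\log N)}$.*

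**Proof** In Line 8, no member of $\mathcal A$ subsumes $E$. By Lemmas 2.4(a), 3.1(b) and 3.5, $\mathcal A$ contains every satisfiable border atom of $E$. Any other satisfiable member of $\mathcal A$ is strictly subsumed by a border atom, which is again satisfiable. So Line 8 computes $B(E)$, and Line 9 is correct by Lemma 2.4(c).

Polynomially many concepts $E$ are processed. By Lemmas 2.2(c) and 3.4, each has $\beta(E)=N^{O(1)}$. We have $|B(E)|\le\beta(E)$, so every poset $P$ has polynomial size.

By Lemma 3.1(c), each satisfiable member of $T_r(E)$ is determined by a viable border atom of $E$. So each while loop has at most $\beta(E)$ rounds. Each round creates one concept $X_J$, stored as a list of pointers to existing atoms. All data therefore have polynomial size, and all tests take polynomial time by Lemma 2.2(c). The last claim follows from Theorem 2.5(a). ■

### 3.3. Lower Bounds

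The oracle cannot be avoided, whichever ideal operator is chosen.

**Theorem 3.7** *Let $T$ be non-decreasing and time-constructible, with $T(N)\ge N$. Suppose that an algorithm computes an ideal operator $\psi$ in time $T(N)$.*

(a) *If it does so for all knowledge bases consisting of acyclic inclusions between concept names, then DUAL is solvable in time $T(n^{O(1)})^{O(1)}$.*

(b) *If it does so for $\mathcal K=\emptyset$, $N_C=\{A\}$ and $N_R=\{r\}$, then hypergraph duality is solvable in time $T(n^{O(1)})^{O(1)}$.*

**Proof** In both cases all concepts are satisfiable. Let $\Lambda$ be a list of atoms, none of which subsumes $C$. Call $\Lambda$ *exhaustive* if every atom not subsuming $C$ is subsumed by a member of $\Lambda$. In that case $\Lambda$ contains all border atoms, so $|\rho^*(C)|\le|\Lambda|$.

The list $\Lambda$ is exhaustive iff each member of $\psi(C)$ is subsumed by a member of $\Lambda$. The forward direction follows from properness. For the converse, let $a$ be an atom with $C\not\sqsubseteq a$. By completeness, $C\sqcap a$ is subsumed by a member of $\psi(C)$, and hence by some $\lambda\in\Lambda$. Primeness gives $a\sqsubseteq\lambda$.

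We can thus test exhaustiveness by running the algorithm for $T(\mathit{size}(\mathcal K)+\mathit{size}(C)+|\Lambda|)$ steps. We reject if it has not stopped, and otherwise check its output. It remains to construct, in polynomial time, a list that is exhaustive iff there is no witness.

(a) Let $N_C=P$ and $N_R=\{r\}$, and let $\mathcal K$ contain $q\sqsubseteq p$ whenever $p<q$. Write $[J]$ for the conjunction of a set $J$ of names. Let $C$ be the conjunction of the atoms $\exists r.[P\setminus\Phi]$ for $\Phi\in\mathcal F$, and put

$$\Lambda:=P\cup\{\exists r.\exists r.\top\}\cup\{\exists r.[I]\mid I\in\mathcal I\}.$$

The atoms not subsumed by a member of the first two parts are, up to equivalence, the $\exists r.[J]$ with $J$ an ideal. Such an atom fails to subsume $C$ iff $J$ meets every $\Phi$. It is subsumed by $\exists r.[I]$ iff $I\subseteq J$. So no member of $\Lambda$ subsumes $C$, and $\Lambda$ is exhaustive iff there is no witness.

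(b) Let $P=\{1,\dots,k\}$, and write $\exists r^i$ for $i$ nested restrictions. For $J\subseteq P$, let $[J]$ now be the conjunction of the atoms $\exists r^i.A$ with $i\in J$. Let $U_J$ be the tree consisting of an unlabelled path $v_0,\dots,v_k$ and, for each $i\in J$, a leaf labelled $A$ attached to $v_{i-1}$. Put

$$W:=\{A,\ \exists r^{k+1}.\top\}\cup\{\exists r^i.(A\sqcap\exists r.\top)\mid 1\le i\le k\}.$$

No member of $W$ subsumes any $U_J$. Suppose that $X$ is subsumed by no member of $W$. Then $X$ has depth at most $k$, and $A$ occurs only at leaves other than the root. Let $J(X)$ be the set of depths at which $A$ occurs. Then $U_J\sqsubseteq X$ iff $J(X)\subseteq J$: the labelled leaves of $X$ map to the labelled leaves of $U_J$, and all other nodes map to the path. Also, $X\sqsubseteq[I]$ iff $I\subseteq J(X)$. Every $J\subseteq P$ occurs as $J([J])$.

Let $C$ be the conjunction of the atoms $\exists r.U_{P\setminus\Phi}$ for $\Phi\in\mathcal F$, and put

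$$\Lambda:=\{A\}\cup\{\exists r.w\mid w\in W\}\cup\{\exists r.[I]\mid I\in\mathcal I\}.$$

An atom not subsumed by a member of the first two parts is $\exists r.X$ with $X$ as above. It fails to subsume $C$ iff $J(X)$ meets every $\Phi$, and it is subsumed by $\exists r.[I]$ iff $I\subseteq J(X)$. We conclude as in (a). ■

Theorems 3.6 and 3.7(a) make computing $\rho^*$ polynomially equivalent to DUAL. Theorems 3.7(b) and 2.5(b) give the following.

**Corollary 3.8** *Under ETH, no ideal operator for $\mathcal{EL}$ is computable in time $N^{o(\sqrt{\log N/\log\log N})}$, even with one concept name, one role name and the empty knowledge base.*

## 4. An Ideal Operator with Short Chains

There are concepts of size $O(n)$ such that every chain of covers from $\top$ to them has at least $n$-fold exponential length (Kriegel, 2021). We show that a few extra refinements remove this effect.

### 4.1. Definition of the Operator

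**Definition 4.1** The *merges* of $C$ are the satisfiable concepts strictly subsumed by $C$ that have one of the following forms:

- **(M1)** $C\sqcap\exists s.(E\sqcap F)$, where $(r,E)$ and $(r',F)$ are edges of $C$, possibly the same edge, and $s\sqsubseteq r$, $s\sqsubseteq r'$;
- **(M2)** $C\sqcap\exists r.E'$, where $(r,E)$ is an edge of $C$ and $E'$ is a merge of $E$.

The set $\mu(C)$ consists of the covers and the merges of $C$. □

The new edge makes the edges it came from redundant. So a merge fuses two siblings somewhere in the tree, or specialises the role of one edge.

**Example 4.2** Let $\mathcal K=\emptyset$ and $C=\exists r.(A_1\sqcap A_2)\sqcap\exists r.A_3$. The subtree $A_1\sqcap A_2$ has the border atom $A_3$, which lifts to the border atom $\exists r.(A_1\sqcap A_3)$ of $C$. Adding this atom is a cover step. Merging it with the first edge then yields $\exists r.(A_1\sqcap A_2\sqcap A_3)$. □

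We use two measures of unfolded size:

$$|C|:=1+\sum_{(r,E)\text{ edge of }C}|E|,\qquad \|D\|:=|\mathit{at}(D)|+\sum_{(s,F)\text{ successor of }D}\|F\|.$$

Thus $|C|$ counts the nodes of the minimal tree of $C$, and $h(D)\le\|D\|$. If $\mathcal K$ is flat, then $h(D)$ is the role depth of $D$, and $\|D\|$ is at most $|N_C|+1$ times the number of nodes of $D$ written as a tree.

### 4.2. Length of Refinement Chains

**Lemma 4.3** *Let $(r,E_0)$ be an edge of $C$. Let $E_0,\dots,E_k$ be a $\mu$-chain with $x$ cover steps and $y$ merge steps, and let $C\sqcap\exists r.E_k$ be satisfiable. Then there is a $\mu$-chain from $C$ to $C\sqcap\exists r.E_k$ with $x$ cover steps and at most $x+y$ merge steps. Each of its cover steps starts at some $C\sqcap\exists r.E_i$ such that a cover step starts at $E_i$.*

**Proof** Put $C_i:=C\sqcap\exists r.E_i$, so that $C_0\equiv C$. No edge of $C$ lies strictly below $(r,E_i)$, since it would lie strictly below $(r,E_0)$. By (E), $(r,E_i)$ is therefore an edge of $C_i$. It follows that $C_{i+1}\equiv C_i\sqcap\exists r.E_{i+1}\sqsubset C_i$.

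If $E_{i+1}$ is a merge of $E_i$, then $C_{i+1}$ is a merge of $C_i$ by (M2).

Otherwise $E_{i+1}\equiv E_i\sqcap c$ for a border atom $c$ of $E_i$. Lemma 3.3 gives a border atom $\exists s.G$ of $C_i$ with $r\sqsubseteq s$ and $E_i\sqcap G\equiv E_{i+1}$. The concept $C':=C_i\sqcap\exists s.G$ subsumes $C_{i+1}$. So it is satisfiable and is a cover of $C_i$. By (E), $(s,G)$ is an edge of $C'$.

If $(s,G)\le(r,E_i)$, then already $C'\equiv C_{i+1}$. If not, $(r,E_i)$ is also an edge of $C'$. Applying (M1) to these two edges with the role $r$ yields $C_{i+1}$. Hence at most one merge step is needed. ■

**Theorem 4.4** *Let $\mathcal K$ be acyclic.*

(a) *$\mu$ is ideal, and $|\mu(C)|\le|\rho^*(C)|+|N_R|\cdot|C|^2/2$. It is computable in time $N^{O(\log N/\log\log N)}+(N+|C|)^{O(1)}$.*

(b) *For all satisfiable $D\sqsubseteq C$, there is a $\mu$-chain from $C$ to $D$ with at most $\|D\|$ cover steps and at most $h(D)\|D\|$ merge steps.*

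(c) *If $\mathcal K$ is flat, every concept $C'$ on this chain has $|C'|\le 2(h(D)+1)(|C|+\|D\|)$.*

**Proof** (a) The operator is proper by definition and complete because it contains $\rho^*$. A node with $k$ children contributes at most $|N_R|\,k(k+1)/2$ merges, and the numbers $k$ sum to $|C|-1$. Each merge is built and tested in polynomial time, and Theorem 3.6 supplies the covers.

(b) We use induction on $h(D)$. List $\mathit{at}(D)$ as $a_1,\dots,a_m$ by non-decreasing head in the order of Definition 2.1. Put $C_j:=C\sqcap a_1\sqcap\dots\sqcap a_j$, so that $C_0=C$ and $C_m\equiv D$. All concepts constructed at this level subsume $D$ and are thus satisfiable. We go from $C_{j-1}$ to $C_j$, and may assume that $C_{j-1}\not\sqsubseteq a_j$.

Suppose that $a_j$ is a name $A$. The conjuncts of $C_A$ occur earlier in the list, so $C_{j-1}\sqsubseteq C_A$. By Lemma 2.3(b), $A$ is a border atom of $C_{j-1}$. One cover step suffices.

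Suppose that $a_j=\exists s.X$, and put $F:=X\sqcap\mathit{ran}_s$. The conjuncts of $\mathit{dom}_s$ occur earlier, so $C_{j-1}\sqsubseteq\mathit{dom}_s$. Take a border atom of $C_{j-1}$ that subsumes $a_j$. By Lemma 2.3(b), it is some $\exists r.G$ with $s\sqsubseteq r$ and $F\sqsubseteq G$. Put $G':=G\sqcap\mathit{ran}_s$, so that $F\sqsubseteq G'$. We proceed in three stages.

1. One cover step leads to $C_{j-1}\sqcap\exists r.G$. By (E), this concept has the edge $(r,G)$.
2. At most one step (M1), using this edge twice, leads to $C'':=C_{j-1}\sqcap\exists s.G'$. Since $C_{j-1}\not\sqsubseteq\exists s.G'$, (E) shows that $(s,G')$ is an edge of $C''$.
3. As $h(F)<h(D)$, induction gives a chain from $G'$ to $F$. Lemma 4.3 lifts it to a chain from $C''$ to $C''\sqcap\exists s.F\equiv C_j$.

The three stages use at most $1+\|F\|$ cover steps. The number of merge steps is at most

$$1+\|F\|+h(F)\|F\|\le h(D)(1+\|F\|).$$

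Summing over $j$ proves (b).

(c) If $\mathcal K$ is flat, its axioms create no successors. Conjoining names does not change $|\cdot|$, and $|E\sqcap\exists s.F|\le|E|+|F|$. A merge replaces one or two edges by a single edge that is no larger than their total, so it does not increase $|\cdot|$.

If $\exists r.G$ is a border atom of $E$, then $|G|\le|E|$. Indeed, Lemma 3.1(a) and (b), with induction on $h(E)$, give

$$|G|\le1+\sum_{F\in S_r(E)}|F|\le|E|.$$

So a cover step at most doubles $|\cdot|$. With $n:=|C|+\|D\|$, it now suffices to show that every cover step starts at a concept with at most $(h(D)+1)n$ nodes.

We follow the induction in (b). Since $|F|\le1+\|F\|$ for every filler $F$, we have $|C_{j-1}|\le n$. In the existential case we even have $|C_{j-1}|+\|F\|\le n$, and hence $|G'|+\|F\|\le n$. By induction, the cover steps between $G'$ and $F$ start at concepts $E_i$ with $|E_i|\le h(D)\,n$. By Lemma 4.3, the lifted cover steps start at the concepts $C_{j-1}\sqcap\exists s.E_i$. These have at most $n+h(D)\,n$ nodes. ■

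In particular, $\mu$ reaches Kriegel's concepts of size $O(n)$ from $\top$ in $O(n^2)$ steps.

## 5. Related Work

The operator $\rho^*$ is due to (Lehmann & Haase, 2009), who prove it ideal for concept and role inclusions. Their example of a refinement that $\rho$ misses, from $\exists r.A_1\sqcap\exists r.A_2$ to $\exists r.(A_1\sqcap A_2)$, is a merge. Sibling merging is also a standard step in the exact learning of ontologies (Konev et al., 2018).

The closest work is (Kriegel, 2018; 2021). Kriegel shows that $\mathcal{EL}$ concepts form a distributive, graded lattice, gives procedures for computing lower neighbours, and treats acyclic and cycle-restricted TBoxes. For the empty knowledge base, the descriptions of covers in Lemmas 2.4 and 3.1 are essentially his. To our knowledge, his bounds are in terms of the input size alone. Lemmas 3.3 and 3.4 are what make a bound in the number of covers possible. From the length of cover chains, he concludes that uninformed search along an ideal operator is infeasible. Theorem 4.4 shows that this particular obstacle belongs to $\rho^*$ and not to ideality.

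(ten Cate et al., 2023) observe that any ideal operator can be extended to one whose chains have length $2^{O(n)}$ for targets of size $n$. They do so by adding all strict specialisations that are no larger than the input. They also study the ideal operator that returns all strict specialisations of up to about twice the size of the input. The size of that operator is not controlled by the number of covers. Over the signature $\{A,r\}$, the concept $\exists r^n.\top$ has $n+2$ covers and $2^{\Omega(n)}$ such refinements. In contrast, $\mu$ exceeds the smallest possible ideal operator by only the additive term in Theorem 4.4(a).

Hypergraph duality was solved in quasi-polynomial time by (Fredman & Khachiyan, 1996). The bound of (Elbassioni et al., 2026) matches the lower bound in Theorem 2.5(b). The extension to distributive lattices was studied by (Babin & Kuznetsov, 2017) and (Elbassioni, 2022). Those algorithms need the poset of irreducible elements as explicit input. The poset of $\mathcal{EL}$ atoms is infinite, and of non-elementary size even when the depth is bounded by that of the input, so they do not apply directly. Listing minimal sets by repeated duality tests goes back to (Bioch & Ibaraki, 1995), and the word "border" comes from (Mannila & Toivonen, 1997).

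## 6. Conclusions and Future Work

For acyclic knowledge bases, the time that ideal refinement needs beyond listing the covers is, up to polynomials, that of dualization over distributive lattices. It is quasi-polynomial and, under ETH, not polynomial. Any faster algorithm for DUAL carries over through Theorem 3.6. For flat knowledge bases, polynomially many extra refinements give polynomially short chains.

We leave three questions open:

- Does a constant number of extra refinements per concept suffice for polynomial chains?
- Can the unfolded sizes in Theorem 4.4 be replaced by sizes with sharing? The two can differ exponentially.
- How does $\mu$ perform in a learning system? We have not implemented it.

Axioms $A\sqcap A'\sqsubseteq B$ would need different methods. They destroy primeness, and dualization in the resulting lattices is not output-polynomial unless P = NP (Defrain & Nourine, 2020).

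## A. Appendix

### A.1. Omitted Proofs

**Proof of Lemma 2.2** We use the standard canonical model, as in (Lutz & Wolter, 2010). The elements of $\mathcal M$ are all concepts. Put $C\in A^{\mathcal M}$ iff $A\in\mathit{at}(C)$. Put $(C,E)\in r^{\mathcal M}$ iff $C$ has a successor $(s,E)$ with $s\sqsubseteq r$.

By induction on $X$, if all conjuncts of $X$ lie in $\mathit{at}(C)$, then $C\in X^{\mathcal M}$. Hence $C\in C^{\mathcal M}$, and $\mathcal M$ satisfies all axioms other than the constraints. A second induction on $X$ shows that $C\in X^{\mathcal M}$ implies $C\sqsubseteq X$. Thus $C\sqsubseteq X$ iff $C\in X^{\mathcal M}$, which gives (a).

The condition in (b) is clearly necessary. If it holds, then no concept reachable from $C$ is subsumed by a constraint. The part of $\mathcal M$ reachable from $C$ is then a model of all of $\mathcal K$. In it, $C$ is an instance of exactly its subsumers. This proves both claims of (b).

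For (c), every reachable concept other than $C$ is $X\sqcap\mathit{ran}_s$ for a subconcept $\exists s.X$ of $C$ or $\mathcal K$. Let $\exists s'.X'\in\mathit{at}(X\sqcap\mathit{ran}_s)$. Either it is a proper subconcept of $\exists s.X$, or, by acyclicity, all its symbols are smaller than the largest symbol of $\exists s.X$. So no subconcept repeats along a sequence of successor steps. The criteria in (a) and (b) can be evaluated by dynamic programming over the reachable concepts and the subconcepts of the subsumer. ■

**Proof of Lemma 2.3** We have

$$\mathit{at}(C\sqcap D)=\mathit{at}(C)\cup\mathit{at}(D),\quad \mathit{at}(A)=\{A\}\cup\mathit{at}(C_A),\quad \mathit{at}(\exists r.X)=\{\exists r.X\}\cup\mathit{at}(\mathit{dom}_r).$$

With Lemma 2.2(a), these equations give (a) and (b).

For (c), all heads in $\mathit{at}(\mathit{dom}_r)$ are smaller than $r$, whereas no role $s\sqsubseteq r$ is smaller than $r$. So $\mathit{dom}_r\not\sqsubseteq\exists r.X$. If $\exists r.X\equiv\exists s.Y$, this excludes the first alternative of (b) in both directions, and the claim follows.

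For (d), a subsumer of $C$ has role depth at most $h(C)$ by Lemma 2.2(a). Over a finite signature, there are finitely many such concepts up to equivalence. ■

**Proof of Lemma 2.4** The first claim of (a) follows from Lemma 2.3(d). By Lemma 2.3(c), each conjunct of $\mathit{dom}_r$ is strictly more general than $\exists r.X$. It therefore subsumes $C$ if $\exists r.X$ is a border atom.

For (b), fix a conjunct $z$ of $Z$ with $C\not\sqsubseteq z$. If $C\sqcap b\sqsubseteq Z$, primeness gives $b\sqsubseteq z$, and so $b\equiv z$.

For (c), any $D\sqsubset C$ has a conjunct that does not subsume $C$. By (a), $D\sqsubseteq C\sqcap b$ for some border atom $b$. If $C\sqcap b\sqsubseteq C\sqcap b'$ for border atoms $b$ and $b'$, primeness gives $b\sqsubseteq b'$, and hence $b\equiv b'$. So the concepts $C\sqcap b$ are pairwise incomparable, and they are exactly the most general concepts strictly subsumed by $C$. ■
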